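# Invariant quantile regression at the optimal rate under minimal identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant quantile regression (IQR) seeks a linear conditional quantile shared by several environments when some covariates are endogenous. The guarantee of Fu and Jiang (2026) needs a bounded parameter space, a large sample in every environment and a separation condition on linear scores. Its error bound grows as the separation or the smallest coefficient shrinks. We propose a Sign-Calibrated IQR (SC-IQR) estimator, which minimizes the pooled check loss over a finite-sample confidence set and has no bandwidth or penalty weight. With $p$ covariates and $N$ observations, its $\ell_2$ error is of order $\sqrt{p/N}$ once an identification margin exceeds an explicit threshold. The bound has no logarithmic factor and depends on neither the margin nor the size of the coefficients. Two observations per environment can suffice, and the margin is positive exactly when the target is the unique best invariant predictor. We also treat weak identification, sparse high-dimensional models and all quantile levels at once, and we prove matching minimax lower bounds in the non-sparse case.

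## 1 Introduction

Many studies combine measurements from different sites, batches or experimental conditions. Often these environments are numerous, each supplies few observations, and they differ only mildly. A covariate that is a consequence of the outcome may predict well in all of them and still fail in a new one. The task is to separate such covariates from those whose relation to the outcome is stable, in the tails of the outcome distribution as well as at its center.

Fu and Jiang (2026) formalized this task by combining quantile regression (Koenker and Bassett, 1978) with the invariance principle. Their kernel-smoothed estimator, KS-IQR, adds squared environment-specific scores to the pooled loss, and their main theorem bounds its $\ell_2$ error. Three features of that criterion limit the result. The quantile score is bounded, and their penalty weight grows with the radius of the parameter space and then enters the error bound. A squared empirical score has a bias that does not average out over environments. Finally, linear scores capture only part of a conditional quantile restriction. This paper removes all three limitations and shows that the resulting rate is optimal. We begin with the related literature.

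### 1.1 Related Work

Invariant causal prediction (Peters et al., 2016) tests candidate variable sets for invariance, and Heinze-Deml et al. (2018) include a test based on quantile exceedances. Rojas-Carulla et al. (2018) select the most predictive of the accepted sets, a principle that our estimator follows.

For conditional means, Fan et al. (2024) introduced the squared-score penalty and gave a non-asymptotic analysis of it. Gu et al. (2025a) use nonlinear test functions, and Gu et al. (2025b) show that finding invariant sets is NP-hard. Zhang et al. (2026) develop mixed-integer formulations for least squares. Feng et al. (2026) extend the penalty to sparse generalized linear models with smooth losses and sub-Gaussian noise. Their bound also scales with the penalty weight, involves the smallest coefficient and needs a large sample in each environment. To our knowledge, Theorems 4.3 and 4.4 of Fu and Jiang (2026) remain the best guarantees for the quantile model.

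Our construction borrows three devices. Chernozhukov et al. (2009) obtain finite-sample inference from the Bernoulli law of the residual signs. He and Zhu (2003) test lack of fit by cumulating the quantile score over orthants. Products of split-sample moments are a familiar way to remove quadratic bias, used recently for many small environments by Schur et al. (2026). Our chaining lemma is an empirical-process counterpart of a Gaussian inequality on product index sets (see Bednorz, 2016), and it truncates the chain as in Dirksen (2015). The lower bounds use the $\chi^2$ method for mixtures (Ingster and Suslina, 2003).

### 1.2 Model Formulation and Our Contributions

Let $\mathcal E$ be a set of $m$ environments. Environment $e$ supplies $n^{(e)}$ observations from a law $\mu^{(e)}$ on $\mathbb R^p\times\mathbb R$, and $N=\sum_e n^{(e)}$. The design is *balanced* if $n^{(e)}\equiv n$. For $\tau\in(0,1)$, the IQR model of Fu and Jiang (2026) is
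$$
y^{(e)}=\beta^{*\top}x^{(e)}+\varepsilon^{(e)},\qquad \mathbb P\big(\varepsilon^{(e)}\le 0\mid x^{(e)}_{S^*}\big)=\tau\quad\text{for all }e\in\mathcal E,\tag{1.1}
$$
where $S^*=\operatorname{supp}(\beta^*)$. Covariates outside $S^*$ may depend on the noise. Our contributions are the following.

- **The pooled rate from small environments.** Under weaker regularity conditions and on all of $\mathbb R^p$, SC-IQR has error $O(\sqrt{p/N})$ and discards every endogenous variable (Theorem 4.3). In terms of the score margin $s_-$, the required sample size falls from order $s_-^{-2}$ to order $s_-^{-1}$. With a pilot fit, $n\sqrt m\gtrsim p/s_-$ suffices (Corollary 4.4).
- **Minimal identification.** We replace $s_-$ by a margin that is at least as large, and is positive if and only if $\beta^*$ is the unique best invariant predictor (Proposition 4.1). We also give error bounds that need no margin.
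- **Sparse models and the quantile process.** The bounds allow $p\gg N$ under sparsity. A version holds simultaneously over any set of quantile levels (Theorem 4.5).
- **Optimality.** The rate, including its dependence on weak identification, is minimax optimal. The condition $n\sqrt m\gtrsim p/s_-$ cannot be improved in general (Theorem 4.6).

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Z\|_{\psi_2}=\inf\{c>0:\mathbb E e^{Z^2/c^2}\le2\}$. Expectation under $\mu^{(e)}$ is $\mathbb E^{(e)}$. A vector is $d$-sparse if it has at most $d$ nonzero entries, and inequalities between vectors are coordinatewise. For $S\subseteq[p]$, put $\bar S=S\cup\{1\}$. The standard normal density, distribution function and $\tau$-quantile are $\phi$, $\Phi$ and $z_\tau$. Constants $c,C$ may change from line to line.

## 2 Problem Setup and Quantile Invariance

### 2.1 Problem Formulation

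The first covariate is the intercept, $x_1\equiv1$. We are given a Borel set $\Theta\ni\beta^*$ of $d$-sparse vectors, with $1\le d\le p\wedge N$. The default is $\Theta=\mathbb R^p$ and $d=p$.

Let $\omega^{(e)}=n^{(e)}/N$, $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$ and $\psi_\beta=\mathbb 1(y\le x^\top\beta)-\tau$. The pooled risk and the scores are
$$
\mathsf R(\beta)=\sum_e\omega^{(e)}\mathbb E^{(e)}[\rho_\tau(y-x^\top\beta)-\rho_\tau(y)],\qquad g^{(e)}(\beta)=\mathbb E^{(e)}[\psi_\beta x].
$$
No moment of $y$ is needed. Under the assumptions of Section 4, $\mathsf R$ is convex with gradient $\sum_e\omega^{(e)}g^{(e)}$. The endogenous set is $G=\{j:\nabla_j\mathsf R(\beta^*)\ne0\}$, which is disjoint from $S^*$. The endogeneity of a set $S$ is $\mathsf b_S=\|\nabla_S\mathsf R(\beta^*)\|^2$.

### 2.2 Two Measures of Invariance

Call $\beta$ *invariant* if (1.1) holds with $\beta$ in place of $\beta^*$. For $S=\operatorname{supp}(\beta)$, define
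$$
\mathsf J(\beta)=\sum_e\omega^{(e)}\|g_S^{(e)}(\beta)\|^2,\qquad
\mathsf D(\beta)=\sup_{z\in(-\infty,\infty]^S}\sum_e\omega^{(e)}\big\|\mathbb E^{(e)}[\psi_\beta\,x_{\bar S}\,\mathbb 1(x_S\le z)]\big\|^2 .
$$
The first is the unsmoothed penalty of Fu and Jiang (2026). Taking $z=\infty$ shows that $\mathsf D\ge\mathsf J$. Since $x_{\bar S}$ contains the intercept and orthants determine a signed measure, $\mathsf D(\beta)=0$ if and only if $\beta$ is invariant.

A competitor to $\beta^*$ can be dismissed because it is not invariant or because it predicts worse. We combine the two reasons in
$$
\mathsf H(\beta)=\mathsf D(\beta)+\left(\frac{[\mathsf R(\beta)-\mathsf R(\beta^*)]_+}{1+\|\beta-\beta^*\|}\right)^2 .
$$

**Definition 2.1 (Strength of Identification).** Let $s_-$ and $s_\star$ be the infima of $\mathsf J$ and $\mathsf H$, respectively, over $\{\beta\in\Theta:\operatorname{supp}(\beta)\cap G\neq\emptyset\}$, with $\inf\emptyset=\infty$. With the convention $0/0=0$, let
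$$
\Gamma=\sup_{\beta\in\Theta}\frac{\mathsf b_{\operatorname{supp}(\beta)}}{\mathsf J(\beta)},\qquad
\mathsf B(u)=\sup\{\mathsf b_{\operatorname{supp}(\beta)}:\beta\in\Theta,\ \mathsf H(\beta)\le u\}.
$$

Thus $s_\star\ge s_-$. For $u>0$ we have $\mathsf B(u)\le\Gamma u$, and $\mathsf B(u)=0$ if $u<s_\star$. The ratio $\Gamma$ can stay bounded when $s_-$ tends to zero, as happens when a variable is only slightly endogenous.

## 3 Sign-Calibrated Invariant Quantile Regression

The squared norm of an average of $n$ scores has a bias equal to the trace of their covariance divided by $n$. To avoid it, split the indices of environment $e$ into fixed sets $I_1^{(e)},I_2^{(e)}$ of sizes $\lfloor n^{(e)}/2\rfloor$ and $\lceil n^{(e)}/2\rceil$. For $\zeta\in\{0,1\}^N$, define
$$
\hat g_l^{(e)}(\zeta;S,z)=\frac1{|I_l^{(e)}|}\sum_{i\in I_l^{(e)}}(\zeta_i^{(e)}-\tau)\,x^{(e)}_{i,\bar S}\,\mathbb 1(x^{(e)}_{i,S}\le z),
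$$
$$
\mathsf T_S(\zeta)=\max_z\sum_e\omega^{(e)}\big\langle\hat g_1^{(e)}(\zeta;S,z),\hat g_2^{(e)}(\zeta;S,z)\big\rangle .
$$
Let $\hat{\mathsf D}(\beta)$ be $\mathsf T_{\operatorname{supp}(\beta)}$ evaluated at $\zeta_i^{(e)}=\mathbb 1(y_i^{(e)}\le\beta^\top x_i^{(e)})$.

Fix $t\ge1$. Let $\lambda_S$ be the $(1-e^{-t})$-quantile of $\mathsf T_S(\zeta)$ when the covariates are held fixed and the entries of $\zeta$ are independent Bernoulli$(\tau)$ variables. This number involves nothing unknown. Put
$$
\mathcal C=\{\beta\in\Theta:\hat{\mathsf D}(\beta)\le\lambda_{\operatorname{supp}(\beta)}\},\qquad
\hat{\mathsf R}(\beta)=\frac1N\sum_{e,i}\rho_\tau(y_i^{(e)}-\beta^\top x_i^{(e)}).
$$
The **SC-IQR estimator** is any
$$
\hat\beta\in\mathcal C\quad\text{such that}\quad\hat{\mathsf R}(\hat\beta)\le\inf_{\beta\in\mathcal C}\hat{\mathsf R}(\beta)+1/N.\tag{3.1}
$$
The tolerance is included because $\mathcal C$ need not be closed. If $\mathcal C$ is empty, set $\hat\beta=0$.

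For independent observations from (1.1), the indicators $\mathbb 1(\varepsilon_i^{(e)}\le0)$ are independent Bernoulli$(\tau)$ given all the $x^{(e)}_{i,S^*}$. Both $\mathsf T_{S^*}$ and $\lambda_{S^*}$ involve only these covariates. Hence
$$
\mathbb P(\beta^*\in\mathcal C)\ge1-e^{-t}\tag{3.2}
$$
at every sample size, whether or not $\beta^*$ is identified.

## 4 Theoretical Analysis

### 4.1 Regularity Conditions and Minimal Identification

**Assumption 4.1.** All observations are independent, those in environment $e$ have law $\mu^{(e)}$, and $n^{(e)}\ge2$.

**Assumption 4.2.** $\|u^\top x^{(e)}\|_{\psi_2}\le\sigma\|u\|$ for all $u\in\mathbb R^p$ and $e\in\mathcal E$.

**Assumption 4.3.** (i) Given $x^{(e)}$, the response $y^{(e)}$ has a density bounded by $f_u$. (ii) There are $\kappa,r_0>0$ such that
$$
\langle\nabla\mathsf R(\beta)-\nabla\mathsf R(\beta'),\beta-\beta'\rangle\ge\kappa\|\beta-\beta'\|^2
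$$
whenever $\beta$ and $\beta'$ are within distance $r_0$ of $\beta^*$.

These conditions follow from those of Fu and Jiang (2026), and only Assumption 4.3(ii) needs an argument. They assume that the pooled conditional noise density is $l_0$-Lipschitz and at least $f_l$ at zero, and that $\mathbb E^{(e)}[xx^\top]\succeq\lambda_LI$. For unit $u$, this gives
$$
u^\top\nabla^2\mathsf R(\beta^*+\delta)u\ge f_l\lambda_L-l_0\max_e\mathbb E^{(e)}[|x^\top\delta|(x^\top u)^2]\ge f_l\lambda_L-\sqrt2\,l_0\sigma^3\|\delta\|.
$$
One may therefore take $\kappa=f_l\lambda_L/2$ and $r_0=f_l\lambda_L/(3l_0\sigma^3)$.

**Proposition 4.1 (Minimal Identification).** *Suppose that Assumptions 4.2 and 4.3 hold and $\Theta$ is closed. Then $s_\star>0$ if and only if every invariant $\beta\in\Theta\setminus\{\beta^*\}$ has $\mathsf R(\beta)>\mathsf R(\beta^*)$.*

So when $s_\star=0$, the same laws satisfy (1.1) with a different parameter that predicts at least as well. No estimator can be consistent for both parameters.

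### 4.2 A Uniform Bound for the Empirical Discrepancy

Define
$$
\xi=d\log(ep/d)+t,\qquad \Delta=\frac{\xi+\sqrt{md\xi}}{N},\qquad \bar\Delta=\Delta+\frac{d\min\{m,\log(eN/d)\}}N .
$$
Consider a balanced design with $d=p$ and $t$ fixed. Then $\Delta\asymp p/(n\sqrt m)$ and $\bar\Delta\lesssim p/n$. Moreover, $\bar\Delta\asymp\Delta$ if $m$ is bounded or $m\ge\log^2(eN/p)$.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, there is a universal constant $C_0$ such that, with probability at least $1-5e^{-t}$, for all $\tau\in(0,1)$ and all $d$-sparse $\beta$,*
$$
|\hat{\mathsf D}(\beta)-\mathsf D(\beta)|\le\tfrac12\mathsf D(\beta)+C_0\sigma^2\bar\Delta,
$$
*and $\hat{\mathsf D}(\beta)\le C_0\sigma^2\Delta$ whenever $\mathsf D(\beta)=0$.*

This is the main technical step. The statistic is discontinuous in $\beta$, the parameter is unbounded, and no single environment need be large enough to estimate its own score.

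### 4.3 Non-asymptotic Estimation and Variable Selection of the SC-IQR Estimator

**Theorem 4.3 (Error Bound and Variable Selection).** *Suppose that (1.1) and Assumptions 4.1–4.3 hold. There is a constant $C$, depending only on $(\sigma,f_u,\kappa,r_0)$, such that with probability at least $1-Ce^{-t}$ every estimator (3.1) has the following properties.*

*(i) With no identification condition,*
$$
\|\hat\beta-\beta^*\|^2\wedge r_0^2\le C\{\xi/N+\mathsf B(C\bar\Delta)\}.
$$

*(ii) If $N\ge C\xi$ and $s_\star>C\bar\Delta$, then $\operatorname{supp}(\hat\beta)\subseteq G^c$ and*
$$
\|\hat\beta-\beta^*\|^2\le C\,\frac{d\log(ep/d)+t}{N}.
$$
*If also $\min_{j\in S^*}|\beta_j^*|^2>C\xi/N$, then $S^*\subseteq\operatorname{supp}(\hat\beta)\subseteq G^c$.*

*(iii) If $\xi/N+\Gamma\bar\Delta\le1/C$, then $\|\hat\beta-\beta^*\|^2\le C(\xi/N+\Gamma\Delta)$.*

The estimator uses none of $s_-$, $s_\star$, $\Gamma$ or the regularity constants. At the price of one tuning constant, $\bar\Delta$ can be replaced by $\Delta$ for every $m$. In a balanced design with $n\ge3$, hold out $\lfloor n/3\rfloor$ observations per environment. For each $S$, let $\tilde\beta^S$ minimize the held-out check loss over vectors supported in $S$. Compute (3.1) from the remaining data, with $\Theta$ replaced by
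$$
\tilde\Theta=\big\{\beta\in\Theta:\|\beta-\tilde\beta^{\operatorname{supp}(\beta)}\|\le K\sqrt{\xi/N}\big\}.
$$

**Corollary 4.4 (Pilot Version).** *Under the assumptions of Theorem 4.3, let $K$ be a sufficiently large constant, let $C$ depend also on $K$, and suppose $N\ge C\xi$. With probability at least $1-Ce^{-t}$, the pilot version satisfies the conclusions of (ii) if $s_->C\Delta$, and the conclusion of (iii) if $\Gamma\Delta\le1/C$.*

**Remark 4.1 (Comparison with KS-IQR).** Take a balanced design, $d=p$, fixed $t$ and $G\ne\emptyset$. Fu and Jiang (2026, Theorem 4.3) work on a ball of radius $C_{n,p}$, which we take to be at least one. They need a penalty weight $\gamma\gtrsim C_{n,p}/s_-$ and a bandwidth satisfying $\sqrt{\gamma p\log N/N}\lesssim h\lesssim\gamma^{-1/2}$. Substitution gives the middle column below.

| | Fu and Jiang (2026) | Theorem 4.3(ii) and Corollary 4.4 |
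|---|---|---|
| Parameter space | ball of radius $C_{n,p}$ | $\mathbb R^p$, or any such ball |
| Identification | $s_->0$ | $s_\star>0$ (Theorem 4.3) |
| Sample size | at least $n\gtrsim\dfrac{C_{n,p}\,p\log N}{s_-}\vee\dfrac{C_{n,p}^2}{s_-^2}$ and $N\gtrsim\dfrac{C_{n,p}^2\,p\log N}{s_-^2}$ | $n\gtrsim\dfrac p{s_\star}$ always suffices; $n\gtrsim\dfrac{p}{s_-\sqrt m}$ with the pilot |
| Bound on squared error | $\dfrac{C_{n,p}}{s_-}\cdot\dfrac{p\log N}N$ or larger | $\dfrac pN$ |
| Smallest coefficient | enters the error bound | does not enter it |

Their margin is defined through a smoothed penalty $\mathsf J_h$. If $k_1$ is the first absolute moment of the kernel, then $|\mathsf J_h^{1/2}-\mathsf J^{1/2}|\le\sigma f_uk_1h$. The two versions of $s_-$ are therefore comparable when $h\le c\sqrt{s_-}$, which is the order their conditions impose.

In practice several quantile levels are examined together. A deterministic critical value covers all of them at once.

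**Theorem 4.5 (Uniformity over Quantile Levels).** *Let $\mathcal T\subseteq(0,1)$ be any set. Suppose that (1.1) and Assumptions 4.1–4.3 hold for each $\tau\in\mathcal T$, with $\beta^*(\tau)\in\Theta$ and common constants. Define $\hat\beta(\tau)$ by (3.1) with $\lambda_S\equiv C_0\sigma^2\Delta$. With probability at least $1-Ce^{-t}$, parts (i) and (ii) of Theorem 4.3 hold simultaneously for all $\tau\in\mathcal T$. Here $S^*$, $G$, $s_\star$ and $\mathsf B$ may vary with $\tau$.*

### 4.4 Minimax Lower Bounds

Let $\Theta=\mathbb R^p$. Let $\mathcal P$ be the class of instances of (1.1) that satisfy Assumptions 4.1–4.3 with $\sigma=3$, $f_u=r_0=1$ and a sufficiently small $\kappa>0$ depending only on $\tau$.

**Theorem 4.6 (Lower Bounds).** *Consider a balanced design with $n,m\ge2$ and $3\le p\le n\sqrt m$. There are $c,C>0$, depending only on $\tau$, such that the following hold for every estimator $\check\beta$.*

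*(i) For each $\Gamma_0\ge0$, there is an instance in $\mathcal P$ with $\Gamma\le\Gamma_0$ under which, with probability at least $1/7$,*
$$
\|\check\beta-\beta^*\|^2\ge c\min\Big\{1,\ \frac p{nm}+\frac{\Gamma_0\,p}{n\sqrt m}\Big\}.
$$

*(ii) If $n\sqrt m\ge C^p$, there is an instance in $\mathcal P$ with $s_\star\ge s_-\ge cp/(n\sqrt m)$ under which $\|\check\beta-\beta^*\|\ge c$ with probability at least $1/7$.*

Part (i) matches Theorem 4.3(iii). Together with Corollary 4.4, it shows that $p/(nm)+\Gamma_0p/(n\sqrt m)$ is the minimax squared error, in probability, whenever $n\ge3$ and this quantity is below a small constant. Part (ii) shows that the margin condition in Corollary 4.4 is sharp in $n$, $m$ and $p$ jointly, in the stated range.

## 5 Illustration

Two examples show situations that the earlier theorem does not cover. In both, the covariates take finitely many values and the conditional densities are bounded, positive and continuous. Assumptions 4.2 and 4.3 therefore hold.

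**Model 1 (linear scores do not identify).** Let $U\sim N(0,1)$, $y=1+U-z_\tau$ and $x=(1,W)$ in every environment. Given $U$, let $W=2$ with probability $\Phi(U)$, and otherwise let $W$ be uniform on $\{0,1\}$. Then $\beta^*=(1,0)$ and $\nabla_2\mathsf R(\beta^*)=-3\tau(1-\tau)/4$, so $G=\{2\}$. The minimizer of $\mathsf R$ has a nonzero slope and satisfies $\mathsf J=0$. Thus $s_-=0$ on $\Theta=\mathbb R^2$.

The conditional distribution function of $U$ is $1-(1-\Phi)^2$ for $W=0,1$ and $\Phi^2$ for $W=2$. The conditional quantile is therefore not affine in $W$, and $\beta^*$ is the only invariant vector. Proposition 4.1 and Theorem 4.3 give the rate $N^{-1/2}$.

**Model 2 (two observations per environment).** We replicate the environments in Model 3 of Fu and Jiang (2026). Let $Z,W$ be random signs and $U\sim N(0,1)$, all independent, and let $y=1+2Z+(1+W/2)U$. A further covariate $V$ equals $v\in\{-1,1\}$ with conditional probability $(1+va_e\tanh U)/2$. Half of the environments have $a_e=a$ and half have $a_e=a'$, where $a\neq a'$ lie in $(0,1)$.

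Let $\mathcal T\subset(0,1)$ be compact, and let $\Theta$ be a fixed closed ball containing every $\beta^*(\tau)$. Only $V$ can be endogenous. Its scores in the two kinds of environment differ by
$$
\frac{a-a'}2\sum_{v=\pm1}\mathbb E\big[\mathbb 1\{y\le(1,Z,W,v)\beta\}\tanh U\big].
$$
Each expectation is negative, continuous in $\beta$ and free of $\tau$. Hence $s_-$ is bounded below uniformly in $\tau$ and $m$. Theorem 4.5 gives the rate $N^{-1/2}$ uniformly over $\mathcal T$, even when $n=2$ and $m\to\infty$. The earlier theorem excludes this regime. Its bound also diverges as $\tau$ approaches $1/2$, because the coefficient $z_\tau/2$ of $W$ tends to zero.

## 6 Conclusion

Once endogenous variables can be detected, an invariant conditional quantile can be estimated at the rate of ordinary quantile regression on the pooled sample. Detection is possible at score margins of order $p/(n\sqrt m)$, and in general not below that order. These results concern a new estimator, and we make no new claim about KS-IQR itself. Like KS-IQR, our estimator is defined by a global search, and we do not give an efficient algorithm. We also leave open the sharp lower bound under sparsity, and the sharp margin threshold when $n\sqrt m$ is subexponential in $p$.

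## Supplementary Material: Proofs

For a bounded subset $V$ of a Euclidean space, let $\operatorname{rad}(V)=\sup_{v\in V}\|v\|$ and $w(V)=\mathbb E\sup_{v\in V}\langle\Xi,v\rangle$, where $\Xi$ is standard Gaussian. Probability spaces are taken to be complete, so suprema over Borel families are measurable. We use symmetrization, Dudley's entropy bound and the Sudakov–Fernique inequality (Vershynin, 2018), together with two further facts.

- **(F1)** A class of sets with VC dimension at most $v\ge1$ has $L_2(Q)$ covering numbers satisfying $\log\mathcal N(\epsilon)\le Cv\log(e/\epsilon)$, for every probability measure $Q$ and $\epsilon\in(0,1]$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).
- **(F2)** There are sets $V_k\subseteq V$ with $|V_k|\le2^{2^k}$ and $\sup_{v\in V}\sum_{k\ge0}2^{k/2}\operatorname{dist}(v,V_k)\le Cw(V)$. This is the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1).

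### A.1 Population Bounds and Proof of Proposition 4.1

Assumption 4.2 gives $\mathbb E^{(e)}(u^\top x)^2\le\sigma^2\|u\|^2$. By Cauchy–Schwarz, and by Assumption 4.3(i) for the second inequality,
$$
\|\mathbb E^{(e)}[fx]\|\le\sigma\|f\|_{L_2(\mu^{(e)})},\qquad \|g^{(e)}(\beta)-g^{(e)}(\beta')\|\le f_u\sigma^2\|\beta-\beta'\|.\tag{A.1}
$$
For unit $u$ and $r\geq0$, Assumption 4.3(ii) and convexity give $\langle\nabla\mathsf R(\beta^*+ru)-\nabla\mathsf R(\beta^*),u\rangle\ge\kappa(r\wedge r_0)$. Integrate in $r$ and use $\nabla_{S^*}\mathsf R(\beta^*)=0$. For every $\beta$, with $\delta=\beta-\beta^*$, we obtain
$$
\mathsf R(\beta)-\mathsf R(\beta^*)\ge\|\delta\|\Big\{\frac\kappa2(\|\delta\|\wedge r_0)-\mathsf b_{\operatorname{supp}(\beta)}^{1/2}\Big\}.\tag{A.2}
$$

*Proof of Proposition 4.1.* Suppose that $\beta\in\Theta\setminus\{\beta^*\}$ is invariant and $\mathsf R(\beta)\le\mathsf R(\beta^*)$. Then $\mathsf H(\beta)=0$, and (A.2) forces the support of $\beta$ to meet $G$. Thus $s_\star=0$.

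Conversely, suppose $s_\star=0$. There are $\beta_k\in\Theta$ with a common support $S$ meeting $G$ and with $\mathsf H(\beta_k)\to0$. If the sequence is unbounded, pass to a subsequence along which $\|\beta_k\|\to\infty$ and $\beta_k/\|\beta_k\|\to u$. By dominated convergence,
$$
\frac{\mathsf R(\beta_k)-\mathsf R(\beta^*)}{1+\|\beta_k-\beta^*\|}\longrightarrow\sum_e\omega^{(e)}\mathbb E^{(e)}\rho_\tau(-x^\top u).
$$
The limit is positive, since otherwise $x^\top u=0$ almost surely in every environment, contrary to Assumption 4.3(ii). This contradicts $\mathsf H(\beta_k)\to0$.

So a subsequence converges to some $\beta\in\Theta$, and $\mathsf R(\beta)\le\mathsf R(\beta^*)$. Because $\mathsf D(\beta_k)\to0$ and the conditional densities are bounded, $\mathbb E^{(e)}[\psi_\beta\mathbb 1(x_S\le z)]=0$ for all $e$ and $z$. Hence $\mathbb E^{(e)}[\psi_\beta\mid x_S]=0$. Since $\operatorname{supp}(\beta)\subseteq S$, the vector $\beta$ is invariant. Finally, $\nabla_S\mathsf R(\beta)=0\ne\nabla_S\mathsf R(\beta^*)$, so $\beta\ne\beta^*$. ∎

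### A.2 Auxiliary Lemmas

For $|S|\le2d$, let $\mathcal F_S$ be the class of functions
$$
f(x,y)=\{\mathbb 1(y\le x^\top\beta)-\tau\}\mathbb 1(x_S\le z),\qquad\operatorname{supp}(\beta)\subseteq S,\quad\tau\in(0,1),\quad z\in(-\infty,\infty]^S.
$$
The half-spaces and the orthants each have VC dimension at most $|S|+1$. Covering these two classes and the range of $\tau$ separately, (F1) gives
$$
\log\mathcal N(\epsilon,\mathcal F_S,L_2(Q))\le Cd\log(e/\epsilon)\quad\text{for all }Q\text{ and }\epsilon\in(0,1].\tag{A.3}
$$

**Lemma A.1.** *Let $Z_i=(x_i,y_i)$ be independent. Let $X_i$ be a function of $Z_i$ with values in a Euclidean space, and suppose $\sum_i\|\langle X_i,v\rangle\|_{\psi_2}^2\le\|v\|^2$ for all $v$. Put*
$$
\Lambda(v)=\sup_{f\in\mathcal F_S}\Big|\sum_i\big\{f(Z_i)\langle X_i,v\rangle-\mathbb E f(Z_i)\langle X_i,v\rangle\big\}\Big|.
$$
*For every bounded set $V$ and $u\ge0$, with probability at least $1-e^{-u}$,*
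$$
\sup_{v\in V}\Lambda(v)\le C\{w(V)+\operatorname{rad}(V)\sqrt{d+u}\},
$$
*where $C$ is universal.*

*Proof.* First fix $v$ and let $h_i=\langle X_i,v\rangle$. Symmetrize, and apply Dudley's bound given the data. Use (A.3) with $Q$ placing mass proportional to $h_i^2$ at $Z_i$. Since $|f|\le1$, this gives
$$
\mathbb E\Lambda(v)\le C\sqrt d\;\mathbb E\Big(\sum_ih_i^2\Big)^{1/2}\le C\sqrt d\,\|v\|.
$$
Replacing $Z_i$ by an independent copy changes $\Lambda(v)$ by at most $|h_i|+|h_i'|$. The $i$th Doob martingale difference of $\Lambda(v)$ is therefore bounded in absolute value by $|h_i|+\mathbb E|h_i|$. Given the past, it is centered with $\psi_2$ norm at most $C\|h_i\|_{\psi_2}$. Multiplying the conditional moment generating functions yields $\mathbb E e^{\lambda\{\Lambda(v)-\mathbb E\Lambda(v)\}}\le e^{C\lambda^2\|v\|^2}$. Hence, for a universal $C_1$,
$$
\mathbb P\{\Lambda(v)>C_1\|v\|\sqrt{d+u'}\}\le e^{-u'}\quad\text{for all }u'\ge0.\tag{A.4}
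$$

Now take the sets $V_k$ from (F2), and let $k_0$ be the least integer with $2^{k_0}\ge d+u$. Put $W_{k_0}=V_{k_0}$ and $W_k=V_k-V_{k-1}$ for $k>k_0$, so that $|W_k|\le e^{2\cdot2^k}$. Apply (A.4) with $u'=8\cdot2^k$. Outside an event of probability at most $\sum_{k\ge k_0}e^{-6\cdot2^k}\le e^{-u}$,
$$
\Lambda(v)\le3C_12^{k/2}\|v\|\quad\text{for all }k\ge k_0\text{ and }v\in W_k.
$$
For $v\in V$, let $\pi_kv$ be a nearest point of $V_k$. Then $\pi_kv\to v$, and $\Lambda$ is a continuous seminorm. Therefore
$$
\Lambda(v)\le3C_1\Big\{2^{k_0/2}\operatorname{rad}(V)+\sum_{k>k_0}2^{k/2}\|\pi_kv-\pi_{k-1}v\|\Big\}.
$$
The claim follows from (F2) and $2^{k_0}\le2(d+u)$. ∎

**Lemma A.2.** *Under Assumptions 4.1 and 4.2, with probability at least $1-e^{-t}$, for all $\tau$ and all $d$-sparse $\beta,\beta'$,*
$$
|(\hat{\mathsf R}-\mathsf R)(\beta)-(\hat{\mathsf R}-\mathsf R)(\beta')|\le C\sigma\sqrt{\xi/N}\,\|\beta-\beta'\|.
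$$

*Proof.* At most $(ep/d)^{2d}$ sets $S$ are unions of two sets of size at most $d$. For each, apply Lemma A.1 to all $N$ observations, with $X_i=x_{i,S}/(\sigma\sqrt N)$, $V$ the unit ball and $u=2\xi$. On the resulting event, the $S$-coordinates of the empirical and population pooled scores differ by at most $C\sigma\sqrt{\xi/N}$ in norm, for every $\tau$ and every vector supported in $S$. These scores are subgradients of $\hat{\mathsf R}$ and $\mathsf R$. Integrate along the segment from $\beta'$ to $\beta$. ∎

### A.3 Proof of Theorem 4.2

There are at most $(ep/d)^d=e^{\xi-t}$ supports. It suffices to treat a fixed $S$, with $|S|\le d$, at failure probability $5e^{-\xi}$.

Work in $(\mathbb R^{\bar S})^m$, whose dimension is at most $2md$. Let $\hat{\mathbb E}_l^{(e)}$ denote the average over $I_l^{(e)}$. For $f\in\mathcal F_S$ and $l=1,2$, put
$$
M(f)=\big(\sqrt{n^{(e)}}\,\mathbb E^{(e)}[fx_{\bar S}]\big)_e,\qquad A_l(f)=\big(\sqrt{n^{(e)}}\,(\hat{\mathbb E}_l^{(e)}-\mathbb E^{(e)})[fx_{\bar S}]\big)_e .
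$$
If $\operatorname{supp}(\beta)=S$, then $N\mathsf D(\beta)$ is the supremum over $z$ of $\|M(f)\|^2$. Likewise, $N\hat{\mathsf D}(\beta)$ is the supremum over $z$ of
$$
\|M(f)\|^2+\langle A_1(f)+A_2(f),M(f)\rangle+\langle A_1(f),A_2(f)\rangle.\tag{A.5}
$$

Let $\Lambda_l(v)=\sup_f|\langle A_l(f),v\rangle|$. For $i\in I_l^{(e)}$, let $X_i$ have $e$th block $\sqrt{n^{(e)}}\,x^{(e)}_{i,\bar S}/(\sqrt3\,\sigma|I_l^{(e)}|)$ and all other blocks zero. Since $|I_l^{(e)}|\ge n^{(e)}/3$, Lemma A.1 applies. For each fixed $V$, with probability at least $1-e^{-u}$,
$$
\sup_{v\in V}\Lambda_l(v)\le C\sigma\{w(V)+\operatorname{rad}(V)\sqrt{d+u}\}.\tag{A.6}
$$

*Step 1: the quadratic term.* The random set $V=\{A_2(f):f\in\mathcal F_S\}$ is independent of $\Lambda_1$. We bound its radius and width. Applying (A.6) to the unit ball and using $d\le\xi$, with probability at least $1-e^{-\xi}$,
$$
\operatorname{rad}(V)=\sup_{\|v\|\le1}\Lambda_2(v)\le C\sigma(\sqrt{md}+\sqrt\xi).
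$$
Next, $0\le w(V)\le\mathbb E_\Xi\Lambda_2(\Xi)$. Integrating (A.6) for a singleton gives $\|\Lambda_2(v)\|_{L_\xi}\le C\sigma\sqrt\xi\,\|v\|$. By Minkowski's inequality,
$$
\|w(V)\|_{L_\xi}\le C\sigma\sqrt\xi\;\mathbb E\|\Xi\|\le C\sigma\sqrt{md\xi}.
$$
Markov's inequality then gives $w(V)\le eC\sigma\sqrt{md\xi}$ with probability at least $1-e^{-\xi}$. Finally, apply (A.6) to $\Lambda_1$ conditionally on the second halves of the samples. With probability at least $1-3e^{-\xi}$,
$$
\sup_{f\in\mathcal F_S}|\langle A_1(f),A_2(f)\rangle|\le C\sigma^2(\sqrt{md\xi}+\xi)=C\sigma^2N\Delta.\tag{A.7}
$$

*Step 2: the linear terms.* Let $\varrho=\sigma\sqrt d$ and $V'=\{M(f)/(\|M(f)\|\vee\varrho):f\in\mathcal F_S\}$. The points of $V'$ are the projections of $M(f)/\varrho$ onto the unit ball. With $\bar\mu=\sum_e\omega^{(e)}\mu^{(e)}$, (A.1) gives
$$
\|M(f)-M(f')\|\le\sigma\sqrt N\,\|f-f'\|_{L_2(\bar\mu)}.
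$$
Thus $V'$ is a $\sqrt{N/d}$-Lipschitz image of $\mathcal F_S$. By (A.3) and Dudley's bound, $w(V')\le C\sqrt{d\log(eN/d)}$. Also $w(V')\le\sqrt{2md}$, because $V'$ lies in the unit ball. By (A.6), with probability at least $1-2e^{-\xi}$, for $l=1,2$ and all $f$,
$$
|\langle A_l(f),M(f)\rangle|\le C\sigma\sqrt{N\bar\Delta}\,(\|M(f)\|\vee\varrho)\le\tfrac14\|M(f)\|^2+C\sigma^2N\bar\Delta .
$$

Insert this bound and (A.7) into (A.5), and take suprema over $z$. This proves the first claim. If $\mathsf D(\beta)=0$, only the last term of (A.5) remains, and (A.7) proves the second. ∎

### A.4 Proofs of the Results in Section 4.3

The next lemma removes the difference between $\bar\Delta$ and $\Delta$ on sets where small scores localize the parameter.

**Lemma A.3.** *Let $\mathcal B$ be a nonrandom set of $d$-sparse vectors. Suppose that any $\beta,\beta'\in\mathcal B$ with the same support satisfy*
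$$
\|\beta-\beta'\|\le K'\big\{\mathsf J(\beta)^{1/2}+\mathsf J(\beta')^{1/2}+\sqrt{\xi/N}\big\}.\tag{A.8}
$$
*Under Assumptions 4.1–4.3, with probability at least $1-Ce^{-t}$, we have $\mathsf J(\beta)\le2\hat{\mathsf D}(\beta)+C\Delta$ for all $\beta\in\mathcal B$. The constant depends only on $(\sigma,f_u,K')$.*

*Proof.* Fix a support $S$ and take $z=\infty$. Write $M_\beta=M(\psi_\beta)$, so that $\|M_\beta\|^2\ge N\mathsf J(\beta)$. For $k\ge0$, let
$$
U_k=\{M_\beta:\beta\in\mathcal B,\ \operatorname{supp}(\beta)=S,\ \|M_\beta\|\le2^k\sqrt\xi\}.
$$
By (A.8), the vectors indexing $U_k$ form a subset of $\mathbb R^S$ of diameter at most $3K'2^k\sqrt{\xi/N}$. By (A.1), the map $\beta\mapsto M_\beta$ is $f_u\sigma^2\sqrt N$-Lipschitz. For nonempty $U_k$, the Sudakov–Fernique inequality gives $w(U_k)\le C2^k\sqrt{d\xi}\le C2^k\xi$.

Apply (A.6) with $u=\xi+k$. With probability at least $1-4e^{-\xi}$, for all $k$ and $l=1,2$,
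$$
\sup_{v\in U_k}\Lambda_l(v)\le C2^k\sqrt{1+k}\;\xi\le(4^k/16+C')\xi .
$$
The least $k$ with $M_\beta\in U_k$ satisfies $4^k\xi\le4\|M_\beta\|^2+\xi$. Hence $\Lambda_l(M_\beta)\le\|M_\beta\|^2/4+C\xi$. Now (A.5) and (A.7) give $N\hat{\mathsf D}(\beta)\ge\|M_\beta\|^2/2-CN\Delta$. A union bound over $S$ finishes the proof. ∎

*Proof of Theorem 4.3.* We first bound the critical values. Replace the responses by $U_i^{(e)}-\tau$, where the $U_i^{(e)}$ are uniform on $(0,1)$, independent of each other and of the data. Then $\zeta_i^{(e)}=\mathbb 1(U_i^{(e)}\le\tau)$ are the residual indicators at $\beta=0$, and the corresponding $M(f)$ vanishes for every $S$ and $z$.

Inequality (A.7) uses only Assumptions 4.1 and 4.2, so it applies to this artificial sample. Use it with $2t$ in place of $t$, which at most doubles $\Delta$. This gives
$$
\mathbb P\Big\{\max_{|S|\le d}\mathsf T_S(\zeta)>C\Delta\Big\}\le3e^{-2t}.
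$$
By Markov's inequality, the conditional probability of this event given the covariates exceeds $e^{-t}$ with probability at most $3e^{-t}$. Thus, with probability at least $1-3e^{-t}$,
$$
\max_{|S|\le d}\lambda_S\le C\Delta.\tag{A.9}
$$

Work on the intersection of the events in (3.2), (A.9), Theorem 4.2 and Lemma A.2. Let $\delta=\hat\beta-\beta^*$ and $\hat S=\operatorname{supp}(\hat\beta)$. Since $\beta^*\in\mathcal C$, we have $\hat{\mathsf R}(\hat\beta)\le\hat{\mathsf R}(\beta^*)+1/N$. Hence
$$
\mathsf R(\hat\beta)-\mathsf R(\beta^*)\le C\sqrt{\xi/N}\,\|\delta\|+1/N.\tag{A.10}
$$
If $\|\delta\|\ge N^{-1/2}$, combine this with (A.2) and divide by $\|\delta\|$. We obtain
$$
\|\delta\|^2\wedge r_0^2\le C(\xi/N+\mathsf b_{\hat S}),\tag{A.11}
$$
which also holds trivially if $\|\delta\|<N^{-1/2}$.

Since $\hat\beta\in\mathcal C$, (A.9) gives $\hat{\mathsf D}(\hat\beta)\le C\Delta$, and Theorem 4.2 gives $\mathsf D(\hat\beta)\le C\bar\Delta$. Together with (A.10), this yields $\mathsf H(\hat\beta)\le C\bar\Delta$. Therefore $\mathsf b_{\hat S}\le\mathsf B(C\bar\Delta)$, and (A.11) proves (i).

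If $s_\star>C\bar\Delta$, then $\hat S\cap G=\emptyset$ and $\mathsf b_{\hat S}=0$. When $N/\xi$ is large enough, the right side of (A.11) is below $r_0^2$, so $\|\delta\|^2\le C\xi/N$. No coefficient with $|\beta_j^*|>\|\delta\|$ can be estimated as zero. This proves (ii).

Under the condition of (iii), part (i) and $\mathsf B(u)\le\Gamma u$ place $\hat\beta$ in $\mathcal B=\{\beta\in\Theta:\|\beta-\beta^*\|\le r_0\}$. For $\beta,\beta'\in\mathcal B$ with support $S$, Assumption 4.3(ii) and Jensen's inequality give
$$
\kappa\|\beta-\beta'\|\le\|\nabla_S\mathsf R(\beta)-\nabla_S\mathsf R(\beta')\|\le\mathsf J(\beta)^{1/2}+\mathsf J(\beta')^{1/2}.
$$
So Lemma A.3 applies, and on its event $\mathsf J(\hat\beta)\le C\Delta$. Then $\mathsf b_{\hat S}\le C\Gamma\Delta$, and (A.11) proves (iii). ∎

*Proof of Corollary 4.4.* Both parts of the sample are balanced and have size at least $N/5$. The part used in (3.1) has at least two observations per environment.

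Apply Lemma A.2 to the held-out data, and use (A.2) with $\mathsf b_{S^*}=0$. For $N\ge C\xi$ and $K$ large, this gives $\|\tilde\beta^{S^*}-\beta^*\|\le K\sqrt{\xi/N}$ with probability at least $1-e^{-t}$. On that event, $\beta^*\in\tilde\Theta$.

Condition on the held-out data. Then $\tilde\Theta$ is nonrandom and satisfies (A.8) with $K'=2K$. Lemma A.3 and (A.9) give $\mathsf J(\hat\beta)\le C\Delta$, and (A.11) holds as before. Thus $\mathsf b_{\hat S}\le C\Gamma\Delta$, and $\hat S\cap G=\emptyset$ if $s_->C\Delta$. Both conclusions follow from (A.11). ∎

*Proof of Theorem 4.5.* The events of Theorem 4.2 and Lemma A.2 cover all $\tau$. On the first, $\hat{\mathsf D}(\beta^*(\tau))\le C_0\sigma^2\Delta$ at every level $\tau\in\mathcal T$, so each $\beta^*(\tau)$ is feasible. Inequality (A.9) holds by the choice of $\lambda_S$. The rest of the proof of (i) and (ii) is deterministic and applies at each level. ∎

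### A.5 Proof of Theorem 4.6

Let $k=p-1$, write $x=(1,\tilde x)$, and index the slopes by $[k]$. Let $1_T$ be the indicator vector of $T\subseteq[k]$. We construct exponentially many well-separated supports that are hard to tell apart. For part (ii), a subset-sum constraint makes all other supports clearly non-invariant.

*Step 1: the supports.* We claim that there are positive integers $q_1,\dots,q_k\le2^{k+1}$ and an integer $q_0$ such that $\mathcal W=\{T:q^\top1_T=q_0\}$ satisfies
$$
|\mathcal W|\ge2\vee e^{c_0k},\qquad|S\setminus T|\ge c_0k\quad\text{for distinct }S,T\in\mathcal W,\tag{A.12}
$$
where $c_0>0$ is universal. For $k$ below any fixed bound, take $q_j=q_0=1$.

For large $k$, let $L=\lceil2^{k/2}\rceil$, and draw the $q_j$ independently and uniformly from $\{L+1,\dots,2L\}$. A fixed nonzero $v\in\{0,\pm1\}^k$ satisfies $q^\top v=0$ with probability at most $1/L$. At most $(40e)^{k/20}<L$ such vectors have $k/20$ or fewer nonzero entries. So we can fix $q$ orthogonal to none of them.

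By the pigeonhole principle, some $q_0$ has $|\mathcal W|\ge2^k/(2Lk+1)\ge2^{k/4}$. Distinct $S,T\in\mathcal W$ satisfy $|S\triangle T|>k/20$. Equality of their sums gives $|T\setminus S|\le2|S\setminus T|$, so $|S\setminus T|\ge k/60$. This proves (A.12).

*Step 2: Gaussian environments.* Suppose $(\tilde x,y)\sim N(0,\Sigma)$ with $\|\Sigma-I\|\le1/2$. Assumption 4.2 holds with $\sigma=3$. The conditional variance of $y$ given $x$ lies in $[1/2,3/2]$, so we may take $f_u=1$.

The Hessian of the risk is $\mathbb E[f_{y|x}(x^\top\beta)xx^\top]$. For $\|\beta\|\le|z_\tau|+2$, the variable $Y_\beta=x^\top\beta-\mathbb E[y\mid x]$ has second moment bounded in terms of $\tau$. For unit $u$, we have $\mathbb E(x^\top u)^2\ge1/2$ and $\mathbb E(x^\top u)^4\le C$. Cauchy–Schwarz and Chebyshev's inequality give $\mathbb E[(x^\top u)^2\mathbb 1(|Y_\beta|\le C_\tau)]\ge1/4$ for a large $C_\tau$. On the event $|Y_\beta|\le C_\tau$, the density $f_{y|x}(x^\top\beta)$ is bounded below in terms of $\tau$. Thus Assumption 4.3(ii) holds with $r_0=1$ whenever $\|\beta^*\|\le|z_\tau|+1$.

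Now let $\beta=(\beta_1,\theta)$, $S=\operatorname{supp}(\theta)$ and $v^2=\operatorname{Var}(y-\theta^\top\tilde x)$. Gaussian regression of $\tilde x$ on the residual gives the score
$$
g(\beta)=\Big(\Phi(\beta_1/v)-\tau,\ \ \frac{\phi(\beta_1/v)}v(\Sigma_{xx}\theta-\Sigma_{xy})\Big).\tag{A.13}
$$
Put $\nu=[\Sigma_{xx}\theta-\Sigma_{xy}]_S$. Then
$$
v^2=\operatorname{Var}(y\mid\tilde x_S)+\nu^\top\Sigma_{SS}^{-1}\nu\le2+2\|\nu\|^2.
$$
Let $c_\tau=\inf_z\{(\Phi(z)-\tau)^2+\phi(z)^2\}$, which lies in $(0,\phi(0)^2]$. If $\beta_1\ne0$, the intercept score is part of $g_{\operatorname{supp}(\beta)}$. If $\beta_1=0$, then $\phi(\beta_1/v)=\phi(0)$. In either case,
$$
\|g_{\operatorname{supp}(\beta)}(\beta)\|^2\ge\frac{c_\tau\|\nu\|^2}{2+2\|\nu\|^2}\ge\frac{c_\tau}4(\|\nu\|^2\wedge1).\tag{A.14}
$$

*Step 3: the instances.* Embed $\mathbb R^k$ in $\mathbb R^{k+1}$, and let $e_y$ be the last unit vector. For $u\in\mathbb R^k$, put $\Psi(u)=ue_y^\top+e_yu^\top$, so that $\|\Psi(u)\|=\|u\|$. Let $c_1\le1/64$ be a small universal constant, and take
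$$
\eta^2=\frac{c_1}{n\sqrt m},\qquad 0<a\le\frac1{8\sqrt k},\qquad\bar q=q+aq_0e_y,\qquad0\le\epsilon\le\frac1{4\|\bar q\|^2}.
$$
Since $k\le n\sqrt m$, we have $\eta\sqrt k\le1/8$.

Fix $T\in\mathcal W$. For $l\le\lfloor m/2\rfloor$, let $u_l\in\mathbb R^k$ vanish on $T$ and have entries $\pm1$ elsewhere. Give environments $2l-1$ and $2l$ the covariance matrices
$$
I+\Psi(a1_{[k]})\pm\{\epsilon\bar q\bar q^\top+\Psi(\eta u_l)\}.
$$
If $m$ is odd, the last environment has covariance $I+\Psi(a1_{[k]})$. All these matrices are within $1/2$ of $I$.

For a slope $\theta$ with support $S$, put $\delta=[\theta-a1_{[k]}]_S$. In the $l$th pair, the vector $\nu$ of Step 2 is
$$
\nu^\pm=\delta\pm(\epsilon q_Sq_S^\top\delta+r_l),\qquad r_l=\big[\epsilon a(q^\top1_S-q_0)q-\eta u_l\big]_S .
$$
For $\theta=a1_T$, this vector vanishes, as it does in the unpaired environment. So $y-\theta^\top\tilde x$ is independent of $\tilde x_T$. Its variance is $1-a^2|T|$ in every environment, because $\bar q^\top(a1_T-e_y)=0$ and $u_l^\top1_T=0$. Hence (1.1) holds with
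$$
\beta^{*,T}=\big(z_\tau\sqrt{1-a^2|T|},\ a1_T\big),
$$
and the instance belongs to $\mathcal P$. Averaging (A.13) over environments shows that $G=[k]\setminus T$ and $\mathsf b_{\operatorname{supp}(\beta)}\le a^2|S\setminus T|$.

For a general $\beta$, the bound $\epsilon\|q\|^2\le1$ gives
$$
\max_\pm\|\nu^\pm\|^2\ge\|\delta\|^2+\|\epsilon q_Sq_S^\top\delta+r_l\|^2\ge\|r_l\|^2/2.
$$
By (A.14) and $\lfloor m/2\rfloor\ge m/3$,
$$
\mathsf J(\beta)\ge\frac{c_\tau}{24}\min_l(\|r_l\|^2\wedge1).\tag{A.15}
$$

*Step 4: the instances are hard to distinguish.* Let $P_T$ be the law of the data when the nonzero entries of the $u_l$ are independent random signs. Let $Q$ be the law obtained by setting every $u_l=0$. This law does not depend on $T$.

Consider one paired environment, with precision matrix $\Omega$ under $Q$, so that $\|\Omega\|\le2$. By Gaussian integration, the $Q$-expectation of the product of the one-observation likelihood ratios for $u$ and $u'$ is
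$$
\det\{I-\eta^2\Omega\Psi(u)\Omega\Psi(u')\}^{-1/2}.
$$
With $U=[u,e_y]$ and $U'=[u',e_y]$, Sylvester's identity reduces the determinant to a $2\times2$ one. It equals $1-X+\eta^4\det(U^\top\Omega U')^2$, which is at least $1-X$, where
$$
X=2\eta^2\{(u^\top\Omega u')(e_y^\top\Omega e_y)+(u^\top\Omega e_y)(u'^\top\Omega e_y)\}.
$$

We have $|X|\le16\eta^2k\le1/4$. Let $u,u'$ be independent copies of $u_l$. Given $u'$, the variable $X$ is a Rademacher sum with variance at most $\varsigma^2=256\eta^4k$. Moreover, $n\varsigma^2\le256c_1^2\le1/8$. The standard bounds $\mathbb E e^{2nX}\le e^{2n^2\varsigma^2}$ and $\mathbb E e^{2nX^2}\le(1-4n\varsigma^2)^{-1/2}$ give
$$
\mathbb E(1-X)^{-n}\le\mathbb E e^{nX+nX^2}\le e^{3n^2\varsigma^2}.
$$
By Cauchy–Schwarz over its two environments, each pair contributes at most this factor to $1+\chi^2(P_T,Q)$. The pairs are independent. For small $c_1$, (A.12) therefore gives
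$$
1+\chi^2(P_T,Q)\le e^{384c_1^2k}\le|\mathcal W|^{1/2}.
$$
For disjoint events $F_T$, two applications of Cauchy–Schwarz now yield
$$
\frac1{|\mathcal W|}\sum_TP_T(F_T)\le\frac{|\mathcal W|^{1/4}}{|\mathcal W|}\sum_TQ(F_T)^{1/2}\le|\mathcal W|^{-1/4}<\frac67.\tag{A.16}
$$
By (A.12), the events $F_T=\{\|\check\beta-\beta^{*,T}\|^2<c_0a^2k/4\}$ are disjoint. So for some $T$ and some choice of signs,
$$
\mathbb P\big(\|\check\beta-\beta^{*,T}\|^2\ge c_0a^2k/4\big)\ge1/7.\tag{A.17}
$$

*Step 5: proof of (i).* For $\Gamma_0>0$, take $\epsilon=0$ and $a^2=\min\{1/(64k),\,c_\tau\Gamma_0\eta^2/24\}$. Then $\|r_l\|^2=\eta^2|S\setminus T|\le1$, and (A.15) gives $\Gamma\le\Gamma_0$. Inequality (A.17) yields the lower bound $c\min\{1,\Gamma_0p/(n\sqrt m)\}$.

For the other term, give every environment the covariance $I+\Psi(a1_T)$, with $a^2=c_1/N$. The parameter is again $\beta^{*,T}$, and now $G=\emptyset$, so $\Gamma=0$. Relative to the law with identity covariance,
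$$
1+\chi^2=(1-a^2|T|)^{-N}\le e^{2c_1k}\le|\mathcal W|^{1/2}
$$
for small $c_1$. Thus (A.16) and (A.17) give the lower bound $cp/N$. Taking the larger of the two bounds proves (i).

*Step 6: proof of (ii).* Take $a=1/(8\sqrt k)$ and $\epsilon=1/(4\|\bar q\|^2)$. Since $\|\bar q\|^2\le2k4^{k+1}$, the condition $n\sqrt m\ge C^p$ ensures $\epsilon a\ge2\eta\sqrt k$.

Let $S$ meet $G=[k]\setminus T$. If $S\in\mathcal W$, then $\|r_l\|^2=\eta^2|S\setminus T|\ge c_0\eta^2k$. If $S\notin\mathcal W$, then $|q^\top1_S-q_0|\ge1$ and $\|q_S\|\ge1$, so
$$
\|r_l\|\ge\epsilon a-\eta\sqrt k\ge\eta\sqrt k.
$$
By (A.15), every instance has $s_-\ge c\eta^2k\ge cp/(n\sqrt m)$. Since $a^2k=1/64$, (A.17) proves (ii). ∎
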